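\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normF}[1]{\lVert#1\rVert_{\mathsf F}}
\newcommand{\sigmin}{\sigma_{\min}}
\newcommand{\epsS}{\varepsilon_{S}}
\newcommand{\epsb}{\varepsilon_{b}}
\newcommand{\epssls}{\varepsilon_{sls}}
\newcommand{\epsW}{\varepsilon_{W}}
\newcommand{\epsx}{\varepsilon_{x}}

\title{A short proof of the backward stability of sketched GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burke, Carson, and Ma [arXiv:2503.19086] bounded the backward error of
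preconditioned sketched GMRES in terms of the condition number of its Krylov
basis. We give a short, self-contained proof of their theorem, with explicit
constants. The original proof uses a residual bound from the theory of scaled
total least squares, at a scaling that is defined by a nonlinear equation and
then has to be estimated. We replace that part of the argument by an explicit
scaling and a single column operation.

\medskip\noindent\textbf{Keywords:} sketched GMRES, backward error, least
squares residual

\medskip\noindent\textbf{AMS subject classifications (2020).} 65F10, 65F20,
65G50
\end{abstract}

\section{Introduction}
\label{sec:introduction}
This paper concerns the effect of rounding errors on sketched GMRES
(sGMRES)~\cite{NT2024}, applied to a linear system
\[
    Ax=b, \qquad A\in\mathbb R^{n\times n}\ \text{nonsingular}.
\]
Unlike GMRES~\cite{SS1986}, the method works with a Krylov basis that need not
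be orthonormal, and experiments show that its accuracy can suffer when this
basis is ill conditioned~\cite{GS2024,NT2024}. Burke, Carson, and
Ma~\cite[Theorem~1]{BCM2025} quantified the effect. At an iteration called the
key dimension, they bound the backward error by a modest multiple of the unit
roundoff times the condition numbers of the basis and of the left
preconditioner.

The difficulty lies in a statement about least squares. If $C$ has full
numerical rank and $\bmat{\phi g& C}$ is numerically rank deficient for every
$\phi>0$, one must show that the least squares residual $r=g-Cy$ is small
relative to $\norm{C}\norm{y}$. The established tool is a bound of Paige and
Strako\v s~\cite{PS2002} from the theory of scaled total least squares (see
also~\cite[Theorem~2.4]{PRS2006}):
\begin{equation}\label{eq:PS}
    \norm{r}^2\le\sigmin^2\bigl(\bmat{\phi g& C}\bigr)
    \biggl(\frac1{\phi^2}+\frac{\norm{y}^2}{1-\delta(\phi)^2}\biggr)
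    \quad\text{if}\quad
    \delta(\phi):=\frac{\sigmin\bigl(\bmat{\phi g& C}\bigr)}{\sigmin(C)}<1.
\end{equation}
It underlies the analysis of modified Gram--Schmidt GMRES~\cite{PRS2006}, the
modular framework of Buttari, Higham, Mary, and Vieubl\'e~\cite{BHMV2024}, and
the analysis of $s$-step GMRES~\cite{CM2024}. Following~\cite{BHMV2024}, the
proof in~\cite{BCM2025} shows by continuity that some $\phi$ balances the two
terms in~\eqref{eq:PS}. It then bounds $\phi\norm{g}$ through an inequality
with this quantity on both sides, deduces $\delta(\phi)\le1/2$, and finally
estimates $\phi$. We know of no other proof of the theorem.

Our proof needs neither~\eqref{eq:PS} nor any of these steps. A column
operation turns $\bmat{\phi g& C}$ into $\bmat{\phi r& C}$. Since $r$ is
orthogonal to the range of $C$, the condition number of the latter matrix is
known exactly, and we can prescribe it by taking $\phi$ inversely proportional
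to $\norm{r}$. Comparing the two condition numbers gives the residual bound
(Lemma~\ref{lem:ls}).

The column operation is the classical Gram--Schmidt step. Relations between
$\norm{r}$ and the conditioning of $\bmat{\phi g& C}$, including the use of a
free scaling, were developed in~\cite{LRS2002,PS2002}. Our contribution is the
choice of $\phi$ and the resulting proof of Lemma~\ref{lem:ls}. The error
model, and the passage from the sketched residual to the residual of $Ax=b$,
follow~\cite{BCM2025}.

Throughout, $\norm{\cdot}$ is the $2$-norm, $\normF{\cdot}$ is the Frobenius
norm, $\bm u$ is the unit roundoff, and hats mark computed quantities. The
symbol $O(\bm u)$ may hide low degree polynomials in the dimensions. We set
$\sigmin(X)=\min_{\norm{v}=1}\norm{Xv}$ and $\kappa(X)=\norm{X}/\sigmin(X)$,
with $\kappa(X)=\infty$ if $\sigmin(X)=0$. Two facts are immediate from these
definitions: $\kappa(XL)\le\kappa(X)\norm{L}\norm{L^{-1}}$ for invertible $L$,
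and adding $E$ to $X$ changes each of $\norm{X}$ and $\sigmin(X)$ by at most
$\norm{E}$.

Section~\ref{sec:sgmres} describes the method. Section~\ref{sec:stability}
contains the error model, the theorem, and its proof.

\section{Preconditioned sketched GMRES}
\label{sec:sgmres}
Let $0<\epsilon<1$. A matrix $S\in\mathbb R^{s\times n}$ is called an
\emph{$\epsilon$-subspace embedding} for a subspace
$\mathcal V\subseteq\mathbb R^n$ when
\begin{equation}\label{eq:embed}
    (1-\epsilon)\norm{v}^2\le\norm{Sv}^2\le(1+\epsilon)\norm{v}^2
    \qquad\text{for all }v\in\mathcal V.
\end{equation}
We write $\chi=\sqrt{(1+\epsilon)/(1-\epsilon)}$ for its distortion. If the
columns of $X$ lie in $\mathcal V$, then applying~\eqref{eq:embed} to $Xv$ and
taking the maximum and the minimum over unit vectors $v$ gives the well-known
bounds (cf.~\cite[Corollary~2.2]{BG2022})
\begin{equation}\label{eq:kappa-S}
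    \chi^{-1}\kappa(X)\le\kappa(SX)\le\chi\,\kappa(X).
\end{equation}

Let $M_L$ and $M_R$ be nonsingular left and right preconditioners. As
in~\cite{BCM2025}, the initial guess is zero. The $k$-th iterate of sGMRES is
obtained as follows.
\begin{enumerate}
    \item From a Krylov basis $B\in\mathbb R^{n\times k}$, form
    $Z=M_R^{-1}B$ and $W=M_L^{-1}AZ$.
    \item Find the vector $y$ that minimizes $\norm{SM_L^{-1}b-SWy}$.
    \item Return $x=Zy$.
\end{enumerate}
The way in which $B$ is built plays no role below. Since $k$ stays fixed, we
write $\hat Z$, $\hat W$, $\hat y$, $\hat x$ for the quantities called
$\hat Z_{1:k}$, $\hat W_{1:k}$, $\hat y^{(k)}$, $\hat x^{(k)}$
in~\cite{BCM2025}.

\section{Backward stability of preconditioned sketched GMRES}
\label{sec:stability}
We adopt the error model of~\cite[Section~4]{BCM2025}. It describes the three
steps through positive parameters $\epsW$, $\epsb$, $\epsS$, $\epssls$, and
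$\epsx$.

\paragraph{Step 1: Forming the preconditioned problem}
Given the computed basis $\hat Z$, the computed matrix and right-hand side obey
\begin{align}
    \hat W&=M_L^{-1}A\hat Z+\Delta W, &
    \normF{\Delta W}&\le\epsW\norm{M_L^{-1}}\normF{A}\normF{\hat Z},
    \label{eq:W}\\
    \hat b&=M_L^{-1}b+\Delta b, &
    \norm{\Delta b}&\le\epsb\norm{M_L^{-1}}\norm{b}.
    \label{eq:b}
\end{align}

\paragraph{Step 2: The sketched least squares problem}
Each column of $S\bmat{\hat b& \hat W}$ is computed with relative error at most
$\epsS$. The solver returns an exact minimizer for data whose columns differ
from these computed ones by a further relative error of at most $\epssls$. Put
\[
    \eta=\epsS+\epssls, \qquad \gamma=\epssls+(1+\epssls)\epsS.
\]
Composing the two errors, we see that $\hat y$ minimizes $\norm{g-Cy}$, where
\begin{equation}\label{eq:ls}
\begin{aligned}
    g&=S\hat b+\Delta g, &\qquad
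    \norm{\Delta g}&\le\gamma\norm{S\hat b},\\
    C&=S\hat W+\Delta C, &
    \norm{\Delta Ce_j}&\le\gamma\norm{S\hat We_j}\quad(1\le j\le k).
\end{aligned}
\end{equation}
The following lemma, which holds for any least squares problem, will control
the residual.

\begin{lemma}\label{lem:ls}
Let $y$ minimize $\norm{g-Cy}$, and let $\omega>0$. If
\[
    \frac1{\kappa\bigl(\bmat{\phi g& C}\bigr)}\le\omega
    \quad\text{for all }\phi>0
    \qquad\text{and}\qquad
    \frac1{\kappa(C)}\ge4\omega,
\]
then $\norm{g-Cy}\le4\omega\norm{C}\norm{y}$.
\end{lemma}

\begin{proof}
We may assume that $r=g-Cy$ is nonzero. Take $\phi=4\omega\norm{C}/\norm{r}$.
Since $C^{\top}r=0$, the singular values of $\bmat{\phi r& C}$ are those of $C$
together with $\phi\norm{r}=4\omega\norm{C}\le\sigmin(C)$. Hence
$\kappa\bigl(\bmat{\phi r& C}\bigr)=1/(4\omega)$. Moreover,
\[
    \bmat{\phi g& C}=\bmat{\phi r& C}L, \qquad
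    L^{\pm1}=\bmat{1&0\\ \pm\phi y& I}, \qquad
    \norm{L^{\pm1}}\le1+\phi\norm{y}.
\]
Therefore
\[
    \frac1\omega\le\kappa\bigl(\bmat{\phi g& C}\bigr)
    \le\frac{(1+\phi\norm{y})^2}{4\omega}.
\]
This gives $\phi\norm{y}\ge1$, which is the claim.
\end{proof}

\paragraph{Step 3: Forming the iterate}
The final product obeys
\begin{equation}\label{eq:x}
    \hat x=\hat Z\hat y+\Delta x, \qquad
    \norm{\Delta x}\le\epsx\norm{\hat Z}\norm{\hat y}.
\end{equation}

\medskip
We can now state the theorem of Burke, Carson, and Ma. It involves two low
degree polynomials $c_1=c_1(n,k)>0$ and $c_2=c_2(n,k)$, of which the second
must be large enough relative to the first. The choice is left implicit
in~\cite{BCM2025}. Here any pair with $c_2\ge2c_1+7$ will do; see
Remark~\ref{rem:constants}. Conditions~\eqref{eq:key1} and~\eqref{eq:key2}
below say that $k$ is a \emph{key dimension}~\cite{BHMV2024}.

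\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:W}--\eqref{eq:x} hold, that $S$ is an
$\epsilon$-subspace embedding for the range of $\bmat{\hat b& \hat W}$, and
that, with $c_1$ and $c_2$ as above,
\begin{align}
    c_1\eta\,\chi^{-1}\kappa\bigl(\bmat{\phi\hat b& \hat W}\bigr)&\ge1
    \qquad\text{for all }\phi>0, \label{eq:key1}\\
    \sqrt k\,c_2\eta\,\chi\,\kappa(\hat W)&\le1/2, \label{eq:key2}\\
    \epsx\kappa(\hat Z)&\le1/2. \label{eq:key3}
\end{align}
Then, with $\tilde c=10k(c_1+3)$,
\begin{equation}\label{eq:main}
\begin{split}
    \norm{b-A\hat x}
    &\le\tilde c\,(\chi\eta+\epsW+\epsx)\,
        \kappa(M_L)\kappa(\hat Z)\normF{A}\norm{\hat x}\\
    &\quad+\bigl(\chi(1+\epsb)\gamma+\epsb\bigr)\kappa(M_L)\norm{b}.
\end{split}
\end{equation}
In particular, if the five error parameters are $O(\bm u)$, then
\begin{equation}\label{eq:main-u}
    \norm{b-A\hat x}\le\chi\,O(\bm u)\,\kappa(M_L)
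    \bigl(\kappa(\hat Z)\normF{A}\norm{\hat x}+\norm{b}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Set $\omega=(c_1+2.9)\sqrt k\,\eta$. From~\eqref{eq:key2} and
$c_2\ge2c_1+7$ we get $\chi\omega\le1/4$ and $\eta\le1/14$, so that
$\gamma\le\eta+\eta^2/4\le1.02\,\eta$.

We first check the hypotheses of Lemma~\ref{lem:ls}. Let $X\ne0$ have $p$
columns, and let $Y$ arise from $X$ by a relative change of at most $\gamma$ in
each column. Then $\norm{Y-X}\le\gamma\normF{X}\le\sqrt p\,\gamma\norm{X}$, and
so
\[
    \biggl|\frac1{\kappa(Y)}-\frac1{\kappa(X)}\biggr|
    =\frac1{\norm{X}}
     \biggl|\frac{\norm{X}-\norm{Y}}{\kappa(Y)}+\sigmin(Y)-\sigmin(X)\biggr|
    \le2\sqrt p\,\gamma.
\]
By~\eqref{eq:ls}, this applies to $X=S\bmat{\phi\hat b& \hat W}$,
$Y=\bmat{\phi g& C}$ for every $\phi>0$, and to $X=S\hat W$, $Y=C$. Together
with~\eqref{eq:kappa-S}, \eqref{eq:key1}, \eqref{eq:key2}, and $k+1\le2k$, it
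gives
\begin{align*}
    \frac1{\kappa\bigl(\bmat{\phi g& C}\bigr)}
    &\le c_1\eta+2\sqrt{k+1}\,\gamma\le\omega,\\
    \frac1{\kappa(C)}
    &\ge2\sqrt k\,c_2\eta-2\sqrt k\,\gamma
     \ge(4c_1+11.6)\sqrt k\,\eta=4\omega.
\end{align*}
Lemma~\ref{lem:ls} now yields
$\norm{g-C\hat y}\le4\omega(1+\gamma)\normF{S\hat W}\norm{\hat y}$.

Next we return to the original system. By \eqref{eq:W}--\eqref{eq:x},
\begin{align}
    S(\hat b-\hat W\hat y)&=(g-C\hat y)-\Delta g+\Delta C\hat y,
    \label{eq:id1}\\
    M_L^{-1}(b-A\hat x)
    &=(\hat b-\hat W\hat y)-\Delta b+\Delta W\hat y-M_L^{-1}A\Delta x.
    \label{eq:id2}
\end{align}
Since $4\omega(1+\gamma)+\gamma\le4\omega+2\gamma\le5\omega$, taking norms
in~\eqref{eq:id1} and using~\eqref{eq:embed} on both sides gives
\[
    \norm{\hat b-\hat W\hat y}
    \le\chi\bigl(5\omega\normF{\hat W}\norm{\hat y}+\gamma\norm{\hat b}\bigr).
\]
Here
$\normF{\hat W}\le\sqrt k\,(1+\epsW)\norm{M_L^{-1}}\normF{A}\norm{\hat Z}$ and
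$\norm{\hat b}\le(1+\epsb)\norm{M_L^{-1}}\norm{b}$ by~\eqref{eq:W}
and~\eqref{eq:b}. Multiplying~\eqref{eq:id2} by $M_L$ and taking norms, we
obtain
\begin{equation}\label{eq:sharp}
    \norm{b-A\hat x}
    \le\alpha\,\kappa(M_L)\normF{A}\norm{\hat Z}\norm{\hat y}
    +\bigl(\chi(1+\epsb)\gamma+\epsb\bigr)\kappa(M_L)\norm{b},
\end{equation}
where, because $\chi\omega\le1/4$,
\begin{equation}\label{eq:alpha}
\begin{split}
    \alpha&:=\sqrt k\,\bigl(5\chi\omega(1+\epsW)+\epsW\bigr)+\epsx\\
    &\le\sqrt k\,(5\chi\omega+3\epsW)+\epsx
     \le\tfrac12\tilde c\,(\chi\eta+\epsW+\epsx).
\end{split}
\end{equation}

Finally, \eqref{eq:x} and~\eqref{eq:key3} give
\[
    \norm{\hat Z}\norm{\hat y}\le\kappa(\hat Z)\norm{\hat Z\hat y}
    \le\kappa(\hat Z)\norm{\hat x}+\tfrac12\norm{\hat Z}\norm{\hat y}.
\]
Thus $\norm{\hat Z}\norm{\hat y}\le2\kappa(\hat Z)\norm{\hat x}$, and
\eqref{eq:sharp} implies~\eqref{eq:main}.
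\end{proof}

\begin{remark}
The bounds in~\cite[Theorem~1]{BCM2025} are~\eqref{eq:main}
and~\eqref{eq:main-u} with an unspecified polynomial $\tilde c$ and with the
larger factor $\chi^2$ in place of $\chi$, so they follow from ours. The
quantifier on $\phi$ in~\eqref{eq:key1} is the one in the definition of the key
dimension~\cite[(9)--(10)]{BCM2025}. Our proof is deterministic. For a random
$S$, the conclusion holds on the event that $S$ embeds the range of
$\bmat{\hat b& \hat W}$, which gives the high probability statement
of~\cite{BCM2025}.
\end{remark}

\begin{remark}\label{rem:constants}
Some relation between $c_1$ and $c_2$ is unavoidable. Appending a column never
decreases $\kappa$, so without a gap between the two thresholds,
\eqref{eq:key1} could hold on account of $\hat W$ alone and say nothing about
$\hat b$. In~\cite[(23)--(25)]{BCM2025} the polynomials are chosen so that an
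upper bound for $\delta(\phi)$, slightly larger than $2c_1/c_2$, is at most
$1/2$. At that point the constants have absorbed the perturbations
in~\eqref{eq:ls}, which have relative size $\gamma\ge\eta$. With these written
out, the choice requires $2(c_1+1)/(c_2-1)\le1/2$, that is, $c_2\ge4c_1+5$.
For $c_1\ge1$ this implies our condition $c_2\ge2c_1+7$.
\end{remark}

\begin{remark}
Our~\eqref{eq:ls} is~\cite[(14)]{BCM2025}, the form of the model used in the
proofs there. The earlier display~\cite[(12)]{BCM2025} has an extra factor
$\norm{M_L^{-1}}$ in the error bound for $S\hat b$. That factor is absent
from~\cite[(14)]{BCM2025} and must be a misprint: for $M_L=\epsS I$ it would
permit $g=0$, and hence $\hat x=0$, although rescaling $M_L$ affects neither
the conditioning hypotheses nor the bound.
\end{remark}

Assumption~\eqref{eq:key3} was used only in the last paragraph of the proof. We
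have therefore also proved the sharper bound of~\cite[Lemma~2]{BCM2025}, on
which the analysis of restarting in that paper rests, with one hypothesis
fewer.

\begin{corollary}\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:main} other than~\eqref{eq:key3}, the
bounds~\eqref{eq:sharp} and~\eqref{eq:alpha} hold. If the five error parameters
are $O(\bm u)$, then
\[
    \norm{b-A\hat x}\le\chi\,O(\bm u)\,\kappa(M_L)
    \bigl(\normF{A}\norm{\hat Z}\norm{\hat y}+\norm{b}\bigr).
\]
\end{corollary}

\section{Conclusions}
\label{sec:conclusions}
The backward error bound of~\cite{BCM2025} for sGMRES follows from the
orthogonality of the least squares residual, one column operation, and
elementary norm inequalities. Scaled total least squares and the implicitly
defined scaling can both be dispensed with. As in~\cite{BCM2025}, the existence
of a key dimension is a hypothesis. Lemma~\ref{lem:ls} involves neither
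sketching nor Krylov subspaces, so it may also shorten other analyses of GMRES
that rely on~\eqref{eq:PS}.

\end{document}
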